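\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Znom}{Z^{\mathrm{nom}}}
\DeclareMathOperator{\diag}{diag}

\title{Compression as Denoising via a Block-Diagonal Resolvent:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Yu et al.\ that a gradient step on the coding rate denoises tokens drawn from a mixture of low-dimensional Gaussians. We write the gradient as one block-diagonal resolvent applied to the tokens, and we count the noise inside each token's own subspace as part of the signal. Two exact matrix identities then give the result. No series is expanded, and the only probabilistic inputs are the Chernoff bound and the standard bound on the singular values of a Gaussian matrix. The argument also gives more than the original statement. For $n$ tokens in dimension $d$ and step size $\eta$, the error under the original hypotheses is $O(\eta\sqrt{n/d})$, with no factor depending on the number of subspaces.
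\end{abstract}

\section{Introduction}

\subsection{The Compression-Denoising Problem}

\citet{yu2024white} derive the attention layer of their white-box transformer, \textsc{crate}, from a gradient step on a coding rate. For tokens $Z\in\R^{d\times n}$, orthonormal bases $U_1,\dots,U_K\in\R^{d\times p}$ and a quantization level $\varepsilon>0$, this rate is
\begin{equation}\label{eq:rc}
R^c(Z)=\frac12\sum_{k=1}^K\log\det\bigl(I+\beta\,(U_k^*Z)^*(U_k^*Z)\bigr),
\qquad \beta=\frac{p}{n\varepsilon^2}.
\end{equation}
Their decoder is built on the idea that such a step also removes noise, so that it can be reversed like a step of a diffusion model. Their main theorem supports this idea. It is stated informally as Theorem~6 and formally as Theorem~16, in Appendix~B.3 of their paper. It answers the following question:
\begin{quotation}
\noindent\emph{What does a gradient step on $R^c$ do to noisy tokens that lie near the subspaces $U_k$?}
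\end{quotation}

\subsection{Review of Existing Approaches}

\paragraph{Expanding the inverse Gram matrices.}
The proof of \citet{yu2024white} works with the $K$ inverses of size $n\times n$ that arise from differentiating \eqref{eq:rc}. In each Gram matrix, products of signal and noise fill a whole block row and block column. The proof expands each inverse in a Neumann series, extracts a main term, and simplifies that term block by block, with the help of two lemmas and six concentration propositions. The theorem also appears in \citet{pai2024masked}. We are not aware of a substantially different proof. \emph{In this work, we arrange the computation so that these blocks never appear.}

\paragraph{Covariance forms of the gradient.}
Coding rate gradients can also be written with inverse covariance matrices. This form underlies ReduNet \citep{chan2022redunet} and the linear-time attention operators of \citet{wu2025token} and \citet{zhou2026structured}. For the objective \eqref{eq:rc}, it is written out by \citet{wen2025towards}. These works use it to design architectures. The push-through and resolvent identities that we apply to it are classical \citep{henderson1981deriving}. \emph{Our contribution is to use this form, with a suitable splitting of the noise, to prove the denoising theorem.}

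\paragraph{Denoising by softmax attention.}
\citet{wang2025attention} prove a denoising guarantee for a thresholded softmax attention layer, in a model where all of a token's noise is orthogonal to its subspace. \citet{hu2024depth} show that the softmax approximation of the gradient step can increase $R^c$. Both results concern approximations of the step. The theorem studied here concerns the exact gradient.

\subsection{Goals and Contributions of This Work}

We prove the theorem of \citet{yu2024white} in full, from weaker hypotheses and with a smaller error.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Suppose the tokens are drawn from Gaussians on $K$ orthogonal subspaces and perturbed by noise of size $\sigma\le\min\{1,\beta^{-1}\}$. With high probability, $\nabla R^c$ equals a multiple of the clean tokens plus $\beta$ times a regularized projection of the noise, up to an error $O(\sqrt{n/d})$.
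\end{theorem}

Two observations make the proof short. First, the noise that a token receives inside its own subspace can be merged with the signal, and the merged matrix is still Gaussian. Second, the merged signal and the remaining noise occupy disjoint columns of $U_k^*Z$. Their products therefore vanish in the $p\times p$ covariance matrix, although they do not vanish in the $n\times n$ Gram matrix.

\paragraph{Outline of the paper:}
\begin{itemize}
\item In Section~\ref{sub:statement} we state the result and deduce the original theorem from it.
\item In Sections~\ref{sub:proof} and~\ref{sub:conc} we give the complete proof.
\item In Appendix~\ref{app:hyp} we check that the original hypotheses imply ours.
\end{itemize}

\section{Denoising via a Block-Diagonal Resolvent}\label{sec:main}

\paragraph{Notation.}
We write $M^*$ for the transpose and $\norm{M}$ for the operator norm, and $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. Throughout,
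\[
\lambda=\beta^{-1},\qquad r=\sqrt{n/d}.
\]

\subsection{Signal Model and Main Result}\label{sub:statement}

\paragraph{Signal model.}
The model is that of \citet{yu2024white}. The columns of $Z\in\R^{d\times n}$ are
\[
z_i=U_{s_i}\alpha_i+\delta_i,\qquad
s_i\sim\operatorname{Unif}\{1,\dots,K\},\quad
\alpha_i\sim\cN(0,\tfrac1pI_p),\quad
\delta_i\sim\cN(0,\tfrac{\sigma^2}{d}I_d),
\]
with all these variables independent. Write $Z=X+\Delta$, where $X$ has columns $U_{s_i}\alpha_i$ and $\Delta$ has columns $\delta_i$. Let $n_k$ be the number of tokens with label $k$, and let $\Pi$ be a permutation matrix that sorts the tokens by label:
\[
X\Pi^*=[U_1A_1,\dots,U_KA_K],\qquad \Delta\Pi^*=[\Delta_1,\dots,\Delta_K],
\]
with $A_k\in\R^{p\times n_k}$ and $\Delta_k\in\R^{d\times n_k}$. The order within each class plays no role.

\begin{assumption}\label{ass}
We have $Kp=d$, the matrix $U=[U_1,\dots,U_K]$ is orthogonal, and $p\le n\le d/2$.
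\end{assumption}

This forces $K\ge2$. It is implied by Assumption~15 of \citet{yu2024white}; see Appendix~\ref{app:hyp}.

\paragraph{Compression operation.}
A gradient step of size $\eta>0$ produces $Z^+=Z-\eta\nabla R^c(Z)$, where
\begin{equation}\label{eq:grad}
\nabla R^c(Z)=\sum_{k=1}^KU_kY_k(\lambda I+Y_k^*Y_k)^{-1},\qquad Y_k=U_k^*Z.
\end{equation}
The regularized projection $\cP$ acts on matrices whose columns are sorted by label. It is defined by $\cP([M_1,\dots,M_K])=[\cP_1M_1,\dots,\cP_KM_K]$, where
\begin{equation}\label{eq:proj}
\cP_k=\sum_{j\ne k}U_j\bigl(I-A_j(\lambda I+A_j^*A_j)^{-1}A_j^*\bigr)U_j^*.
\end{equation}
The theorem compares $Z^+$ with the nominal output
\[
\Znom=\bigl(\Delta-\eta\,\cP(\beta\Delta\Pi^*)\Pi\bigr)+\frac{1+\lambda-\eta}{1+\lambda}\,X .
\]

\paragraph{Main result.}
The following bound holds for every $\beta>0$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. If Assumption~\ref{ass} holds and $0\le\sigma\le1$, then with probability at least $1-6Ke^{-n/(200K)}$,
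\[
\norm{Z^+-\Znom}\le C\eta\,(1+\beta^2\sigma^2)\sqrt{n/d}.
\]
\end{theorem}

Since $(1+\beta^2\sigma^2)\,r\le\sigma^2\beta^2+r$, the original statement follows at once, with $C_2=6$, $C_4=1/200$, $C_5=C$ and any $C_1,C_3>0$.

\begin{corollary}[{\citealp[Theorem~16]{yu2024white}}]\label{cor}
There are universal constants $C_1,\dots,C_5>0$ such that, if Assumption~\ref{ass} holds, $\sigma\le1$ and $C_1\beta\sigma\le\frac12$, then with probability at least $1-KC_2(e^{-C_3d}+e^{-C_4n/K}+n^{-2})$,
\[
\norm{Z^+-\Znom}\le C_5K\eta\Bigl(\sigma^2\beta^2+\sigma(1+\sqrt{n/d})+\sqrt K\beta\sigma^2(1+\sqrt{n/d})+\sqrt{n/d}\Bigr).
\]
\end{corollary}

\begin{remark}[\textbf{Why the factor $K$ matters}]
Because $n\ge p$, we have $K\sqrt{n/d}\ge\sqrt K$, so the bound in Corollary~\ref{cor} is never below $C_5\eta\sqrt K$. The two terms that approximate $\eta\nabla R^c$, namely $\eta\cP(\beta\Delta\Pi^*)\Pi$ and $\eta X/(1+\lambda)$, have norm $O(\eta)$ with high probability. The original bound therefore does not show that the error is smaller than these terms. For $\beta\ge1$ and $\beta\sigma\lesssim1$, Theorem~\ref{thm:main} shows that it is smaller than the second of them by a factor $O(\sqrt{n/d})$.
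\end{remark}

\subsection{Proof of the Main Result}\label{sub:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $M\mapsto U^*M\Pi^*$ preserves norms, and we use it to change coordinates so that $U=I$ and $\Pi=I$. A $d\times n$ matrix then consists of $K\times K$ blocks, the $(j,k)$ block having size $p\times n_k$, and $X=\diag(A_1,\dots,A_K)$. Write
\[
\Delta=E+F,\qquad B=X+E=\diag(B_1,\dots,B_K),
\]
where $E$ keeps the diagonal blocks of $\Delta$ and $F$ keeps the others. Thus $Z=B+F$.

\medskip\noindent\textbf{The gradient as one resolvent.}
We use the push-through identity
\[
Y(\lambda I+Y^*Y)^{-1}=(\lambda I+YY^*)^{-1}Y,
\]
which follows from $(\lambda I+YY^*)Y=Y(\lambda I+Y^*Y)$. It shows that the $k$th block row of \eqref{eq:grad} is $(\lambda I+Y_kY_k^*)^{-1}Y_k$. The matrices $U_k^*B$ and $U_k^*F$ are supported on disjoint sets of columns, so $Y_kY_k^*=B_kB_k^*+W_k$ with $W_k=(U_k^*F)(U_k^*F)^*$. Push-through also shows that the middle factor in \eqref{eq:proj} equals $\lambda(\lambda I+A_jA_j^*)^{-1}$. With $W=\diag(W_1,\dots,W_K)$, these two facts read
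\begin{align}
\nabla R^c(Z)&=S(B+F), & S&=(\lambda I+BB^*+W)^{-1},\label{eq:S}\\
\cP(\beta\Delta)&=S_0F, & S_0&=(\lambda I+XX^*)^{-1}.\notag
\end{align}
Both $S$ and $S_0$ have norm at most $\beta$. Using $X=B-E$, we obtain
\begin{equation}\label{eq:error}
\frac{\Znom-Z^+}{\eta}=\Bigl(SB-\frac{B}{1+\lambda}\Bigr)+\frac{E}{1+\lambda}+(S-S_0)F.
\end{equation}

\medskip\noindent\textbf{Two exact identities.}
We have $SB(\lambda I+B^*B)=S(\lambda I+BB^*)B=B-SWB$. We also have $S-S_0=S(S_0^{-1}-S^{-1})S_0$ and $X=B-E$. Hence
\begin{align}
SB-\frac{B}{1+\lambda}&=\Bigl(\frac{B(I-B^*B)}{1+\lambda}-SWB\Bigr)(\lambda I+B^*B)^{-1},\label{eq:signal}\\
S-S_0&=S\,(EE^*-BE^*-EB^*-W)\,S_0.\label{eq:noise}
\end{align}

\medskip\noindent\textbf{Taking norms.}
By Lemma~\ref{lem:conc} below, with the stated probability,
\begin{equation}\label{eq:event}
\norm{\Delta}\le3\sigma,\qquad
\max_k\norm{U_k^*\Delta}\le3\sigma r,\qquad
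\norm{B^*B-I}\le7r,\qquad
B^*B\succeq\tfrac1{400}I.
\end{equation}
The matrices $U_k^*E$ and $U_k^*F$ are obtained from $U_k^*\Delta$ by zeroing columns, and the norm of a block-diagonal matrix is the largest norm of a block. So on this event
\[
\norm{E}\le3\sigma r,\quad \norm{W}\le9\sigma^2r^2,\quad \norm{F}\le6\sigma,\quad
\norm{B}\le3,\quad \norm{(\lambda I+B^*B)^{-1}}\le400 .
\]
Since $\sigma,r\le1$, the identities \eqref{eq:signal} and \eqref{eq:noise} give
\[
\Bigl\lVert SB-\frac{B}{1+\lambda}\Bigr\rVert\lesssim r+\beta\sigma^2r^2,
\qquad
\norm{(S-S_0)F}\lesssim\beta^2\sigma^2r .
\]
Together with $\norm{E}\le3r$ and $\beta\sigma^2\le\beta\sigma\le1+\beta^2\sigma^2$, this bounds the norm of \eqref{eq:error} by a universal multiple of $(1+\beta^2\sigma^2)\,r$.
\end{proof}

\begin{remark}[\textbf{Every token moves toward its subspace}]
The matrix $S$ is block diagonal, so by \eqref{eq:S} the off-diagonal part of $Z^+$ is exactly $(I-\eta S)F$. The $i$th column of $F$ is the component of $z_i$ orthogonal to $U_{s_i}$. For $0<\eta\le\beta^{-1}$ we have $0\preceq I-\eta S\prec I$. The step therefore strictly decreases the distance from each token to its own subspace, unless that distance is already zero. This conclusion uses no randomness.
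\end{remark}

\subsection{Auxiliary Concentration Lemma}\label{sub:conc}

We use two textbook facts.
\begin{itemize}
\item \emph{Chernoff bound} \citep[Theorem~4.4]{mitzenmacher2005probability}. A binomial variable with mean $\mu$ exceeds $\frac32\mu$ with probability at most $e^{-\mu/12}$.
\item \emph{Gaussian singular values} (\citealp[Theorem~II.13]{davidson2001local}; \citealp[Corollary~5.35]{vershynin2012introduction}). Let $\Gamma\in\R^{a\times b}$ have independent $\cN(0,1)$ entries and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$,
\begin{equation}\label{eq:gauss}
\bigl|\,\norm{\Gamma v}_2-\sqrt a\,\bigr|\le\sqrt b+t\quad\text{for all unit vectors }v\in\R^b.
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:conc}
Under the hypotheses of Theorem~\ref{thm:main}, the bounds \eqref{eq:event} hold with probability at least $1-6Ke^{-n/(200K)}$.
\end{lemma}

\begin{proof}
By the Chernoff bound, $n_k\le3n/(2K)$ for all $k$, except with probability $Ke^{-n/(12K)}$. Condition on labels with this property. The matrices $\Delta$ and $U_k^*\Delta$ have independent $\cN(0,\sigma^2/d)$ entries. The matrix $B_k=A_k+U_k^*\Delta_k$ has independent $\cN(0,\gamma^2/p)$ entries, where $\gamma^2=1+\sigma^2p/d\in[1,1+r^2]$.

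Apply \eqref{eq:gauss} to these $2K+1$ matrices with $t=\frac1{10}\sqrt{n/K}$, omitting any empty block. The total failure probability, including that of the labels, is at most $(5K+2)e^{-n/(200K)}\le6Ke^{-n/(200K)}$. Outside it, since $p\le n\le d$,
\[
\norm{\Delta}\le\sigma\,\frac{\sqrt d+\sqrt n+t}{\sqrt d}\le3\sigma,
\qquad
\norm{U_k^*\Delta}\le\sigma\,\frac{\sqrt p+\sqrt n+t}{\sqrt d}\le3\sigma r .
\]
Moreover $(\sqrt{n_k}+t)/\sqrt p\le(\sqrt{3/2}+\frac1{10})\,r\le\frac43r<1$. So the eigenvalues of $B^*B=\diag(B_k^*B_k)$ lie between $(1-\frac43r)^2$ and $(1+r^2)(1+\frac43r)^2$. As $r\le1/\sqrt2$, the first number is at least $\max\{\frac1{400},1-\frac83r\}$, and the second is at most $(1+r^2)(1+4r)\le1+7r$.
\end{proof}

\section{Conclusions and Open Directions}

Once the compression gradient is written as \eqref{eq:S}, the denoising theorem follows by taking norms in the identities \eqref{eq:signal} and \eqref{eq:noise}. The resulting bound has no factor of $K$ and needs no restriction on $\beta\sigma$. We have not optimized the constants, and they are too large to give numerical guarantees at the sizes of practical models.

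The Gaussian model enters only through \eqref{eq:event}, so the same error bound holds for any tokens, correlated or not, that satisfy those four inequalities. Exact orthogonality of the subspaces is used more heavily, since it is what makes $S$ block diagonal. It would be interesting to find an equally short argument for subspaces that are only incoherent.

\appendix
\section{Technical Details for Section~\ref{sec:main}}\label{app:hyp}

We check that Assumption~15 of \citet{yu2024white} implies Assumption~\ref{ass}. Besides $\varepsilon\le1$ and orthogonality of the subspaces, it requires
\[
d\ge n\ge p\ge K\ge2,\quad Kp=d,\quad c_1\sqrt{n\log n}\le\frac{n}{2K},\quad 6c_2^2n\le d,\quad 2c_3^2n\le d,
\]
where $c_1,c_2,c_3$ are universal constants whose values are not given. Only $n\le d/2$ needs an argument, and it suffices to show that $c_3\ge1$.

The constant $c_3$ is specified as one for which, under these conditions, the event $\norm{A_k^*A_k-I}>c_3\sqrt{n/d}$ has probability $O(e^{-cn/K}+n^{-2})$ for a universal $c>0$. Fix $K\ge\max\{2,6c_2^2,2c_3^2\}$ and let $n=p\to\infty$ with $d=Kp$. The conditions eventually hold, so that probability tends to zero. If $a_1,\dots,a_{n_1}$ are the columns of $A_1$, then the first column of $A_1^*A_1-I$ gives
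\[
\norm{A_1^*A_1-I}^2\ge\sum_{j=2}^{n_1}\langle a_1,a_j\rangle^2 .
\]
Given $n_1$ and $a_1$, the sum is distributed as $\norm{a_1}_2^2\,\chi^2_{n_1-1}/p$. By the law of large numbers it converges in probability to $1/K=n/d$. Hence $c_3\ge1$.

\end{document}
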